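# Lot Sizing in General Multi-stage Production Systems from Inexact Cluster Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nested reorder intervals in an acyclic system of $N$ stages with convex costs, where each cluster of stages has a unique best common interval. The costs are unknown. We can only ask for the best common interval of a cluster, and the answer may be off by a known amount $\varepsilon$ on the logarithmic scale. We give a polynomial-time algorithm that finds all optimal intervals to within $4\varepsilon$. For distribution and assembly trees the error is $2\varepsilon$, and any smaller constant requires exponentially many questions. The algorithm asks about clusters of stages that are not connected to one another, and this is unavoidable: with polynomially many questions about connected clusters, the best worst-case error is $\Theta(\varepsilon\log N/\log\log N)$.

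## 1 Introduction

Let $G=(V,A)$ be a directed acyclic graph whose $N$ nodes are the stages of a production-distribution system, and let $x_n$ be the logarithm of the reorder interval at stage $n$. The relaxed reorder interval problem is

$$
(RP)\qquad \min_x\ \sum_{n\in V}f_n(x_n)\qquad\text{s. t.}\quad x_u\ge x_v\quad\forall\,(u,v)\in A .
$$

The *EOQ costs* $f_n(t)=K_ne^{-t}+g_ne^{t}$, with $K_n,g_n>0$, give the model of Maxwell and Muckstadt (1985) and Roundy (1986). We call a nonempty set of stages a *cluster*, and allow any costs with the following property.

**Assumption 1.1.** *Each $f_n:\Re\to\Re$ is convex, and for each cluster $C$ the function $\sum_{n\in C}f_n$ has exactly one minimizer $T(C)$.*

Jackson and Roundy (1991) and Huh (2002) also require that the minimizer for a union of two disjoint clusters lie strictly between their minimizers when these differ. Our algorithms do not need this condition, and our hard instances satisfy it.

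Huh (2002) solves (RP) by divide-and-conquer with one parametric minimum cut computation, treating $T$ as a subroutine. That algorithm needs exact values of $T$, as well as the derivatives of the costs. The algorithms of Hochbaum and Queyranne (2003) and Luss and Rosset (2014) also need access to the costs. Outside the EOQ model, however, $T(C)$ is usually the result of a numerical search or a simulation. We ask how well (RP) can be solved from such estimates alone, and whether their errors accumulate through the network.

An algorithm knows $G$ and $\varepsilon>0$. A *call* on a cluster $C$ returns a number $\tilde T(C)$ with $|\tilde T(C)-T(C)|\le\varepsilon$. The errors are otherwise arbitrary. We store answers, so no cluster is called twice. An algorithm has *error* $\delta$ if it always returns a feasible $x$ with $|x_n-x^*_n|\le\delta$ for all $n$, where $x^*$ is optimal. A randomized algorithm must do so with probability at least $2/3$. Arithmetic on the answers takes unit time.

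The classical max-min formula (Robertson and Wright (1980); see also Jordan et al. (2019)) gives error $\varepsilon$, but may use exponentially many calls. We know of no earlier bound for general networks with polynomially many inexact calls. We prove the following.

1. On every acyclic graph, error $4\varepsilon$ is attainable in deterministic polynomial time. On distribution and assembly trees, error $2\varepsilon$ is attainable (Theorem 3.2).
2. For fixed $c<2$, error $c\varepsilon$ requires $2^{\Omega(N)}$ calls, even for one warehouse and its retailers. If $\varepsilon\le1$, this holds with EOQ costs (Theorem 5.3).
3. Suppose that only clusters inducing connected subgraphs may be called. Then the best error with polynomially many calls is $\Theta(\varepsilon\log N/\log\log N)$. We also determine its order for every larger budget (Theorems 4.2 and 5.4). With EOQ costs, $\varepsilon\le1$ and polynomially many calls, it is still $\Omega(\varepsilon\sqrt{\log N})$ (Theorem 5.3).

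Thus every efficient method that pools only adjacent stages amplifies the error without bound, whereas pooling unrelated stages prevents this. We leave open the best constant in $[2,4]$ for general graphs, and the exact order for connected calls with EOQ costs.

The closest question we know of is selection with imprecise comparisons, studied by Ajtai et al. (2016). Our reduction to trees guesses a weight vector by the ellipsoid method and then checks a certificate, as Cohen-Addad et al. (2025) do for exact comparisons. Forest certificates go back to Lerchs and Grossmann (1965). Section 4 adapts the tree contraction of Miller and Reif (1985). Section 5 hides a random set from an oracle, in the manner of Svitkina and Fleischer (2011).

## 2 Reduction to Rooted Trees

Let $b^t_n$ be minus the right derivative of $f_n$ at $t$. For any vector $y$, write $y(C)=\sum_{n\in C}y_n$. We call $b^t(C)$ the *mass* of $C$ at $t$. Masses appear only in the analysis. They are nonincreasing in $t$, and

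$$
b^t(C)>0\iff T(C)>t. \tag{2.1}
$$

Consequently, the value of $T$ on a disjoint union lies between its least and greatest values on the parts.

A set is *closed* if no arc leaves it. A *distribution tree* is a rooted tree with all arcs directed away from the root, and an *assembly tree* is its reverse. By *reflection* we mean reversing all arcs and replacing each $f_n(t)$ by $f_n(-t)$.

The first lemma is classical. We include a proof under Assumption 1.1.

**Lemma 2.1.** *Problem (RP) has a unique solution, and*

$$
x^*_n=\min_{L\ni n}\ \max_{D\not\ni n}T(L\setminus D)=\max_{D\not\ni n}\ \min_{L\ni n}T(L\setminus D),
$$

*where $L$ and $D$ range over closed sets. In a distribution tree, let $\mu_u$ be the largest value of $T$ on a connected cluster with top node $u$. Then $x^*_n$ is the least $\mu_u$ on the path from the root to $n$.*

*Proof.* Each $f_n$ is coercive, so an optimal $x^*$ exists. If $L$ is closed, the intervals on a nonempty set $L\cap\{x^*=m\}$ can be lowered slightly without losing feasibility. Hence this set has $T\ge m$. Likewise a nonempty set $\{x^*=m\}\setminus D$, with $D$ closed, has $T\le m$.

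The sets $D_0=\{x^*<x^*_n\}$ and $L_0=\{x^*\le x^*_n\}$ are closed. Taking unions over $m$ gives

$$
T(L\setminus D_0)\ge x^*_n\qquad\text{and}\qquad T(L_0\setminus D)\le x^*_n \tag{2.2}
$$

whenever these sets are nonempty. Since a max-min is at most the corresponding min-max, both formulas follow.

In a distribution tree, let $u$ be on the path to $n$. Taking $L$ to be the subtree of $u$ gives $x^*_n\le\mu_u$. Now let $u$ be the highest node of this path in $L_0$. For each connected cluster $C$ with top $u$, we have $C\subseteq L_0$, and $L_0\setminus C$ is closed. So (2.2) gives $\mu_u\le x^*_n$. □

A *rooted system* is a rooted tree whose nodes, called *groups*, are disjoint clusters. We identify a set of groups with its union. A *stem* is a possibly empty set of groups that contains the parent of each of its non-root members.

A *$\delta$-test* is a deterministic procedure that takes a rooted system and a number $t$, and does one of two things:

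- it returns a stem $C$ with $T(C)>t$; or
- it correctly declares that every nonempty stem has $T\le t+\delta$.

It may use $t$ only in comparisons with numbers $\tilde T(C)+j\varepsilon$, where $j$ is an integer. We will show that such a test suffices to solve (RP) with error $\delta$.

**Lemma 2.2.** *Given a rational vector $y$, we can find in polynomial time a closed set $L$ and a forest $F\subseteq A$ such that:*

*(a) no arc of $F$ joins $L$ and $V\setminus L$;*

*(b) $y(S)\le0$ if $S\subseteq L$ and no arc of $F$ enters $S$;*

*(c) $y(S)\ge0$ if $S\subseteq V\setminus L$ and no arc of $F$ leaves $S$.*

*Proof.* Minimize $\sum y_nz_n$ subject to $0\le z\le1$ and $z_u\le z_v$ for $(u,v)\in A$. An optimal vertex is the indicator of a closed set $L$. By complementary slackness there is a flow $\phi\ge0$, zero on arcs between $L$ and $V\setminus L$, whose net inflow at $n$ is at least $y_n$ for $n\in L$ and at most $y_n$ for $n\notin L$.

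Shift flow around undirected cycles until its support $F$ is a forest. This preserves the net inflows. Summing them over $S$ gives (b) and (c). □

We use the ellipsoid method in the following form (Grötschel et al. (1988), Chapter 3). Let $P\subseteq\Re^V$ be a nonempty polyhedron defined by inequalities of the types $y(S)\ge1$ and $y(S)\le-1$. Knowing only $N$, the method proposes rational points in polynomial time, and at most $O(N^3\log N)$ successive proposals can be answered with a violated defining inequality. The usual volume bound applies because $P$ contains a point $y$ with $\|y\|_\infty\le N!$, and therefore the cube of radius $1/N$ around $2y$.

**Lemma 2.3.** *Given a stage $n$ and a number $t$, polynomially many $\delta$-tests and polynomial additional time suffice to establish one of the statements $x^*_n\le t+\delta$ and $x^*_n\ge t-\delta$.*

*Proof.* Define $P$ by $y(S)\ge1$ for all clusters with $T(S)>t$, and $y(S)\le-1$ for all other clusters. By (2.1), $P$ contains $\lambda(b^t-\gamma\mathbf 1)$ for small $\gamma>0$ and large $\lambda$. Run the ellipsoid method, and apply Lemma 2.2 to each proposal $y$.

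Suppose that $n\in L$. For each $r\in L$, root the tree of $F$ containing $r$ at $r$, and contract every arc directed from a child to its parent. The result is a rooted system. Its nonempty stems are exactly the sets that contain $r$, are connected in $F$, and are entered by no arc of $F$. Test each of these systems at $t$.

If some test returns $S$, then $y(S)\ge1$ is a defining inequality of $P$. It is violated by (b), and we pass it to the ellipsoid method.

Otherwise, let $D\not\ni n$ be closed. No arc of $F$ enters $L\setminus D$, so each component of $L\setminus D$ in $F$ is a stem of a tested system. Hence $T(L\setminus D)\le t+\delta$, and Lemma 2.1 gives $x^*_n\le t+\delta$. We stop.

If $n\notin L$, apply the reflected procedure to $V\setminus L$. It may find a set $S$ with $T(S)<t$ that no arc of $F$ leaves. Then the defining inequality $y(S)\le-1$ is violated, by (c). Otherwise $T(D\setminus L)\ge t-\delta$ for every closed $D\ni n$, so $x^*_n\ge t-\delta$ and we stop.

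Since $P$ is nonempty, we stop within $O(N^3\log N)$ proposals. □

**Theorem 2.4.** *A $\delta$-test with running time $\tau$ yields an algorithm for (RP) with error $\delta$ and running time polynomial in $N$ and $\tau$. If the test calls only connected sets of groups, then the algorithm calls only connected clusters.*

*Proof.* Fix $n$. We use the parametric search of Megiddo (1979). Maintain numbers $\alpha<\beta$ with $\alpha-\delta\le x^*_n\le\beta+\delta$, starting from

$$
\alpha=\min_v\tilde T(\{v\})-\varepsilon,\qquad \beta=\max_v\tilde T(\{v\})+\varepsilon .
$$

Simulate the procedure of Lemma 2.3 for an unspecified $t\in(\alpha,\beta)$. When it compares $t$ with some $c\in(\alpha,\beta)$, run the whole procedure separately at $c$. Set $\beta=c$ if this establishes $x^*_n\le c+\delta$, and set $\alpha=c$ otherwise. The comparison now has the same outcome for every $t\in(\alpha,\beta)$.

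The conclusion of the simulation holds for all $t$ in the final interval. If it is $x^*_n\le t+\delta$, then $\hat x_n=\alpha$ is within $\delta$ of $x^*_n$. Otherwise $\hat x_n=\beta$ is.

Finally, let $x_u$ be the largest $\hat x_v$ over the nodes $v$ reachable from $u$, including $u$. This vector is feasible. It is within $\delta$ of $x^*$ because $x^*_v\le x^*_u$ for all such $v$.

For the last claim, note that the groups in Lemma 2.3 are connected in $G$, and that each is joined to its parent by an arc. □

## 3 Minimal-Block Algorithm

The obvious test works upward from the leaves, and attaches the set chosen below a node whenever its reported interval exceeds $t$. One wrongly attached set with a steep cost can then determine the answer for the whole union, so accuracy may be lost at every level.

Our test instead combines each group with a minimal collection of earlier sets, and passes the unused sets upward separately. Minimality ensures that if one part of a combination is worthless, then so is the combination without that part.

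Say that a cluster is *accepted* if $\tilde T>t+\varepsilon$, and *rejected* otherwise. The *minimal-block algorithm* visits the groups from the leaves to the root. It gives each group $u$ a list $\mathcal L_u$ of disjoint clusters, called *blocks*, that lie in the subtree of $u$.

1. Let $\mathcal L$ be the union of the lists of the children of $u$. If $u\cup\bigcup\mathcal L$ is rejected, then $u$ *fails*. Set $\mathcal L_u=\emptyset$ and go to the next group.
2. Otherwise start from $\mathcal Z=\mathcal L$. Delete blocks from $\mathcal Z$ one at a time, as long as some deletion leaves $u\cup\bigcup\mathcal Z$ accepted. Form the new block $Z_u=u\cup\bigcup\mathcal Z$.
3. Set $\mathcal L_u=\mathcal L\setminus\mathcal Z$. If $\tilde T(Z_u)>t+3\varepsilon$, add $Z_u$ to $\mathcal L_u$. Otherwise *retire* $Z_u$.

If the root fails, declare that all nonempty stems have $T\le t+4\varepsilon$. Otherwise return the set of groups whose path to the root contains no failed group. A block need not be connected.

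**Lemma 3.1.** *The minimal-block algorithm is a $4\varepsilon$-test, and makes $O(N^3)$ calls.*

*Proof.* Step 2 makes $O(N^2)$ calls for each group.

Suppose that the root does not fail. For a group $u$ that does not fail, let $C_u$ consist of $u$ and the sets $C_w$ of its children that do not fail. By induction, $C_u$ is the disjoint union of the blocks in $\mathcal L_u$ and some retired blocks. Every block was accepted, and so has $T>t$. Thus the returned stem has $T>t$.

For the other outcome, put $p=b^{t+2\varepsilon}$ and $q=b^{t+4\varepsilon}$, so that $q\le p$. Write $a^+=\max(a,0)$. By (2.1):

- a rejected cluster $C$ has $p(C)\le0$;
- a listed block $Z$ has $p(Z)>0$, and hence $q(Z)^+\le p(Z)$;
- a retired block $Z$ has $q(Z)^+=0$.

Let $\Phi_u$ be the largest $q$-mass of a stem of the subtree of $u$. Then $\Phi_u=(q(u)+\sum_w\Phi_w)^+$, where $w$ ranges over the children of $u$. We prove by induction that

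$$
\Phi_u\le\sum_{Z\in\mathcal L_u}q(Z)^+. \tag{3.1}
$$

If $u$ fails, then

$$
q(u)+\sum_w\Phi_w\ \le\ q(u)+\sum_{Z\in\mathcal L}q(Z)^+\ \le\ p\Big(u\cup\bigcup\mathcal L\Big)\ \le\ 0,
$$

so $\Phi_u=0$.

If $u$ does not fail, we claim that

$$
q(u)+\sum_{Z\in\mathcal Z}q(Z)^+\le q(Z_u)^+. \tag{3.2}
$$

When $q(Z)\ge0$ for all $Z\in\mathcal Z$, the left side equals $q(Z_u)$. When $q(Z')<0$ for some $Z'\in\mathcal Z$, the left side is at most $p(Z_u\setminus Z')$. This is nonpositive, because $Z_u\setminus Z'$ was rejected in Step 2. So (3.2) holds.

Add $\sum_{Z\in\mathcal L\setminus\mathcal Z}q(Z)^+$ to both sides of (3.2). The left side becomes at least $q(u)+\sum_w\Phi_w$. The right side becomes the nonnegative sum in (3.1), whether or not $Z_u$ is retired. This proves (3.1).

If the root fails, (3.1) shows that every stem has nonpositive $q$-mass. By (2.1), the declaration is correct. □

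**Theorem 3.2.** *Under Assumption 1.1, (RP) can be solved with error $4\varepsilon$ in deterministic polynomial time. On distribution and assembly trees, the same holds with error $2\varepsilon$.*

*Proof.* The first claim follows from Theorem 2.4 and Lemma 3.1.

In a distribution tree, apply the test to the subtree of $u$, with single stages as groups. It establishes $\mu_u>t$ or $\mu_u\le t+4\varepsilon$. Run the parametric search of Theorem 2.4 with the invariant $\alpha\le\mu_u\le\beta+4\varepsilon$. It finds a number $a_u$ with $a_u\le\mu_u\le a_u+4\varepsilon$.

Let $x_n$ be the least value of $a_u+2\varepsilon$ on the path from the root to $n$. This vector is feasible, and is within $2\varepsilon$ of $x^*$ by Lemma 2.1. Assembly trees follow by reflection. □

## 4 Connected-Cluster Algorithm

We now construct a test that calls only connected sets of groups. Its basic step is an exhaustive search.

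**Lemma 4.1.** *Suppose that a rooted system has $\nu$ connected sets of groups, and let $s\in\Re$. By calling these sets, we can find in time polynomial in $\nu$ and $N$ a stem $C$ such that $b^{s-4\varepsilon}(C)\ge b^s(C')$ for every stem $C'$.*

*Proof.* For $u\in C$, let $C[u]$ be the part of $C$ in the subtree of $u$. Search for a stem $C$ such that:

(i) $\tilde T(C[u])>s-3\varepsilon$ for every $u\in C$;

(ii) $\tilde T(E)\le s-\varepsilon$ for every connected $E$, disjoint from $C$, for which $C\cup E$ is a stem.

An inclusion-minimal stem of maximum mass at $s-2\varepsilon$ satisfies both conditions, so the search succeeds.

For any stem $C'$, the components of $C'\setminus C$ are sets $E$ as in (ii), and have nonpositive mass at $s$. The components of $C\setminus C'$ are sets $C[u]$, and have positive mass at $s-4\varepsilon$. Hence

$$
b^s(C')\le b^s(C\cap C')\le b^{s-4\varepsilon}(C\cap C')\le b^{s-4\varepsilon}(C).\qquad\square
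$$

Fix an integer $k\ge2$. Put $J=1+\lfloor\log_kN\rfloor$ and $\delta=(8J+2)\varepsilon$. Start with $s=t+\delta$, and repeat the following round.

1. Partition the tree into maximal downward paths in which every group except the last has exactly one child. Apply Lemma 4.1 at $s$ to each path by itself. Merge the selected initial segment into one group and the rest of the path into another, omitting an empty part. Decrease $s$ by $4\varepsilon$.
2. Apply Lemma 4.1 at $s$ to each maximal subtree with at most $k$ leaves. If this is the whole tree, stop with the selected stem $C$. Otherwise merge each selected stem into the parent of its subtree, and delete the rest of that subtree. Decrease $s$ by $4\varepsilon$.

At the end, return $C$ if it is nonempty and $\tilde T(C)>t+\varepsilon$. Otherwise declare that all nonempty stems have $T\le t+\delta$.

**Theorem 4.2.** *Under Assumption 1.1, for every integer $k\ge2$, calls on connected clusters suffice to solve (RP) with error $(10+8\log_kN)\varepsilon$ in time $2^{O(k)}N^{O(1)}$. In particular, for $Q\ge N\ge4$, time $Q^{O(1)}$ suffices for error*

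$$
O\big(\varepsilon\,(1+\log N/\log\log Q)\big).
$$

*Proof.* By Theorem 2.4, it is enough to analyze the procedure as a $\delta$-test.

A path has $O(N^2)$ connected sets. A subtree with at most $k$ leaves consists of fewer than $2k$ paths, and so has fewer than $4k$ groups after Step 1. This bounds the time of a round. Each leaf that remains after a round previously had more than $k$ leaves below it, so there are at most $J$ rounds.

After either step, every stem of the new system is a stem of the old one. Moreover, the largest mass of a new stem at $s-4\varepsilon$ is at least the largest mass of an old stem at $s$. To see this, take an old stem $C'$.

- In Step 1, consider each path that is not contained in $C'$ and that starts at the root or at a child of a member of $C'$. The stem $C'$ contains nothing below such a path. Replace its part of the path by the selected segment.
- In Step 2, consider each processed subtree whose parent is in $C'$. Replace the part of $C'$ in it by the selected stem.

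In both cases the result is a stem of the new system. Lemma 4.1 bounds the mass of each replaced part, and monotonicity bounds the rest.

Therefore the final stem satisfies $b^{t+2\varepsilon}(C)\ge b^{t+\delta}(C')$ for every original stem $C'$. If $C$ is returned, then $T(C)>t$. Otherwise $b^{t+2\varepsilon}(C)\le0$, and the declaration is correct by (2.1).

For the last statement, take $k=\lceil\log_2Q\rceil$. □

## 5 Randomly Marked Distribution Trees

The lower bounds of this section hold for randomized algorithms with unlimited computing time. They rest on the following observation.

**Lemma 5.1.** *Let $I_0$ be a fixed instance and $I_1$ a random instance on the same graph, with cluster intervals $T_0$ and $T_1$. Suppose that their optimal solutions always differ by more than $2\delta$ at some stage. Suppose also that a fixed function $\rho$ satisfies*

$$
|T_0(C)-\rho(C)|\le\varepsilon\qquad\text{and}\qquad \Pr\big[\,|T_1(C)-\rho(C)|>\varepsilon\,\big]\le\frac1{10Q}
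$$

*for each cluster $C$ that may be called. Then no algorithm making at most $Q$ calls has error $\delta$.*

*Proof.* In both instances, answer $\rho(C)$ when this is permitted, and the true value otherwise. Fix the random bits of the algorithm. Its calls on $I_0$ are then fixed. With probability at least $9/10$, they all receive the same answers on $I_1$. The two outputs then coincide, and at most one is correct. So the two success probabilities sum to at most $11/10<4/3$. □

Both constructions use the distribution tree of height $h\ge1$ in which every non-leaf has $B$ children and every leaf has height 0. It has fewer than $2B^h$ nodes. The cost of a node depends on its height and on whether it is *marked*.

In $I_0$ every node is marked. In $I_1$ the root is unmarked, and each non-leaf has a uniformly random set of marked children of a prescribed size. The *hidden stem* of $I_1$ consists of the nodes whose path to the root contains no marked node. By Lemma 2.1, the optimal value at the root is the largest $T$ of a stem.

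**Lemma 5.2.** *Let $\varepsilon\le1$ and $0<\xi\le1/8$, and let $h\ge1$ and $Q\ge2$ be integers. There is a $B\le(1/\xi)^{O(h)}\log Q$ for which, with EOQ costs, $Q$ connected calls cannot give error*

$$
\frac{h+1-2\xi}{1+\xi}\,\varepsilon .
$$

*If $h=1$, the same is true for calls on arbitrary clusters.*

*Proof.* Put

$$
\eta=\frac{2\varepsilon}{1+\xi},\qquad \Gamma=\frac{20e^5}{\xi},\qquad \theta=\frac{\xi}{8^h},\qquad r=\lceil6\ln(10Q)\rceil .
$$

Let $B$ be the least even integer that is at least $r\Gamma^h/\theta$, and let $W_d=\Gamma^{d+1}B^d$. In $I_1$, half the children of each non-leaf are marked. Set $K_n=g_ne^{2\eta a_n}$, with $g_n$ and $a_n$ as follows.

| node $n$ | $g_n$ | $a_n$ |
|---|---|---|
| marked, height $d\ge0$ | $W_d$ | $-d$ |
| unmarked, height $d\ge1$ | $\theta B^d$ | $-d$ |
| unmarked leaf | $1$ | $1$ |

Let $\psi(z)=(e^{2\eta z}-1)/(2\eta)$. Then $T(C)>\eta s$ exactly when

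$$
\Psi_s(C):=\sum_{n\in C}g_n\,\psi(a_n-s)>0 .
$$

The function $\psi$ is increasing and satisfies $\psi(z)\ge z$. Since $\eta\le2$, we also have $\psi(z)\le e^{5z}$ for $z\ge0$, and $\psi(-\xi)\le-\xi/2$.

*A bound for both instances.* Let $C$ be connected, with top $w$ of height $d$, and let $s=-d+\xi$. Apart from unmarked leaves, the nodes $j$ levels below $w$, for $1\le j\le d$, contribute at most

$$
B^jW_{d-j}e^{5j}=W_d(e^5/\Gamma)^j
$$

to $\Psi_s(C)$. The unmarked leaves contribute at most $B^de^{5(d+1)}=W_d(e^5/\Gamma)^{d+1}$. These bounds sum to at most $\xi W_d/10$. Unless $w$ is an unmarked leaf, it contributes at most $-\xi g_w/2$. Thus

$$
\Psi_{-d+\xi}(C)\le
\begin{cases}
-4\xi W_d/10 & \text{if $w$ is marked,}\\
\ \ \xi W_d/10 & \text{otherwise.}
\end{cases}
\tag{5.1}
$$

In both instances $T(C)\ge-d\eta$, since $a_n\ge-d$ on $C$. By (5.1), $T_0(C)\le(-d+\xi)\eta$.

*A fixed call on $I_1$.* We claim that $T_1(C)\le(-d+1+\xi)\eta$, except with probability $1/(10Q)$. This is immediate if $d=0$.

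Otherwise let $C$ contain $i$ children of $w$, and put $s=-d+1+\xi$. Inequality (5.1) applies to the part of $C$ in the subtree of each child, and $w$ contributes at most $-\xi\theta B^d/2$.

If $i\le r$, then $\Psi_s(C)\le0$ because $rW_{d-1}\le\theta B^d$. If $i>r$, then $\Psi_s(C)\le0$ provided at least $i/5$ of these children are marked. By the bound of Hoeffding (1963) for sampling without replacement, this fails with probability at most $e^{-2(0.3)^2i}\le1/(10Q)$.

So $\rho(C)=(-d+(1+\xi)/2)\eta$ meets the conditions of Lemma 5.1. If $h=1$, a disconnected cluster consists of leaves and has $T\in[0,\eta]$ in both instances. For such a cluster we use the same formula with $d=0$.

*The two optima.* In $I_0$, the optimal value at the root is at most $(-h+\xi)\eta$. The hidden stem $S$ of $I_1$ has $(B/2)^{h-d}$ nodes of height $d$. Using $\psi(z)\ge z$, we get

$$
\Psi_{1-\xi}(S)\ \ge\ (B/2)^h\Big(\xi-\theta\sum_{d=1}^h(d+1)2^d\Big)=(B/2)^h\big(\xi-\theta h2^{h+1}\big)>0 .
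$$

The two optima therefore differ by more than $(h+1-2\xi)\eta$, and Lemma 5.1 applies. □

**Theorem 5.3.** *Let $\varepsilon\le1$, and let the costs be EOQ costs.*

*(a) For each fixed $c<2$, error $c\varepsilon$ requires $2^{\Omega(N)}$ calls on one-warehouse multi-retailer systems with at most $N$ stages.*

*(b) With polynomially many connected calls, the error on distribution trees with at most $N$ stages is $\Omega(\varepsilon\sqrt{\log N})$.*

*Proof.* For (a), take $h=1$ and a fixed $\xi$ with $(2-2\xi)/(1+\xi)\ge c$. The system of Lemma 5.2 then has $O(\log Q)$ stages.

For (b), take $\xi=1/8$. The logarithm of the number of stages is $O(h^2+h\log\log Q)$. When $Q=N^{O(1)}$, we may thus take $h=\Omega(\sqrt{\log N})$. □

For general convex costs, rescaling $t$ extends (a) to every $\varepsilon$. Reflection extends it to assembly trees. Hence the constant 2 in Theorem 3.2 is optimal.

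General convex costs also permit a much smaller $B$, which gives a bound matching Theorem 4.2.

**Theorem 5.4.** *Let $Q\ge N\ge4$. An algorithm making at most $Q$ connected calls has error*

$$
\Omega\big(\varepsilon\,(1+\log N/\log\log Q)\big)
$$

*on distribution trees with at most $N$ stages, even if all costs are differentiable and strictly convex.*

*Proof.* Put $r=\lceil4h\ln(10Q)\rceil$ and $B=4hr$, and assume that $2B^h\le N$. In $I_1$, each non-leaf has $r$ marked children.

Let $m_n=1$ for a leaf, and $m_n=-rB^{d-1}-1/(2N)$ for a node of height $d\ge1$. No cluster has $m(C)=0$. Let $c_n=(h-d)\varepsilon$ for a marked node of height $d$, and $c_n=(h+1)\varepsilon$ for an unmarked node. With $H>\sum_n|m_n|$, define

$$
f_n(t)=-m_nt+H(-t)^++H(t-c_n)^+ .
$$

From the slopes, $T(C)=0$ if $m(C)<0$, and $T(C)=\min_{n\in C}c_n$ if $m(C)>0$.

Let $C$ be connected, with top $w$ of height $d$. We claim that

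$$
T_0(C)\le T_1(C)\le T_0(C)+\varepsilon,
$$

except with probability $1/(10Q)$. This is clear if $m(C)<0$ or $d=0$. Otherwise $T_0(C)=(h-d)\varepsilon\le T_1(C)$. Since $m(C)>0$, the cluster has more than $rB^{d-1}$ leaves, and so contains more than $r$ children of $w$. The upper bound holds if one of these is marked. None is marked with probability at most

$$
(1-r/B)^r\le e^{-r/(4h)}\le\frac1{10Q}.
$$

Set $\rho(C)=T_0(C)+\varepsilon/2$.

The optimal value at the root is 0 in $I_0$. In $I_1$, the hidden stem $S$ satisfies

$$
m(S)\ \ge\ (B-r)^h-hrB^{h-1}-\tfrac12\ \ge\ \tfrac34B^h-\tfrac14B^h-\tfrac12\ >\ 0,
$$

so the optimal value at the root is $(h+1)\varepsilon$.

Now keep $\rho$ fixed, and replace each $z^+$ in the costs by $\sigma\ln(1+e^{z/\sigma})$. The new costs are differentiable and strictly convex, and converge uniformly to the old ones as $\sigma\to0$. There are finitely many clusters and markings. For small $\sigma$, therefore, every $T(C)$ moves by less than $\varepsilon/4$, and by Lemma 2.1 so does every optimal value. Lemma 5.1 then rules out error $h\varepsilon/2$.

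For $h\le\log_2N$ we have $B=O(\log^3Q)$. So we can take $h=\Omega(\log N/\log\log Q)$ whenever this ratio exceeds a suitable constant. In the remaining case it suffices that no error below $\varepsilon$ is possible, because a single stage with answer 0 may have its optimum at either $\varepsilon$ or $-\varepsilon$. □

## References

Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. (2016), "Sorting and Selection with Imprecise Comparisons," *ACM Transactions on Algorithms*, 12(2).

Cohen-Addad, V., d'Orsi, T., Gupta, A., Guruganesh, G., Lee, E., Paes Leme, R., Panigrahi, D., Pittu, M. R., Schneider, J., and Woodruff, D. P. (2025), "Combinatorial Optimization using Comparison Oracles," arXiv:2511.15142.

Grötschel, M., Lovász, L., and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Berlin: Springer.

Hochbaum, D. S. and Queyranne, M. (2003), "Minimizing a Convex Cost Closure Set," *SIAM Journal on Discrete Mathematics*, 16(2), 192–207.

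Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Huh, W. T. (2002), "An Improved Algorithm for the Deterministic Lot-Sizing Problem for General Multi-stage Production Systems," manuscript, Cornell University.

Jackson, P. L. and Roundy, R. O. (1991), "Minimizing Separable Convex Objectives on Arbitrarily Directed Trees of Variable Upper Bound Constraints," *Mathematics of Operations Research*, 16(3), 504–533.

Jordan, A. I., Mühlemann, A., and Ziegel, J. F. (2019), "Optimal Solutions to the Isotonic Regression Problem," arXiv:1904.04761.

Lerchs, H. and Grossmann, I. F. (1965), "Optimum Design of Open-Pit Mines," *Transactions of the Canadian Institute of Mining and Metallurgy*, 68, 17–24.

Luss, R. and Rosset, S. (2014), "Generalized Isotonic Regression," *Journal of Computational and Graphical Statistics*, 23, 192–210.

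Maxwell, W. L. and Muckstadt, J. A. (1985), "Establishing Consistent and Realistic Reorder Intervals in Production-Distribution Systems," *Operations Research*, 33, 1316–1341.

Megiddo, N. (1979), "Combinatorial Optimization with Rational Objective Functions," *Mathematics of Operations Research*, 4, 414–424.

Miller, G. L. and Reif, J. H. (1985), "Parallel Tree Contraction and Its Application," *Proceedings of the 26th Symposium on Foundations of Computer Science*, 478–489.

Robertson, T. and Wright, F. T. (1980), "Algorithms in Order Restricted Statistical Inference and the Cauchy Mean Value Property," *Annals of Statistics*, 8, 645–651.

Roundy, R. O. (1986), "A 98%-Effective Lot-Sizing Rule for a Multi-Product, Multi-Stage Production/Inventory System," *Mathematics of Operations Research*, 11, 699–727.

Svitkina, Z. and Fleischer, L. (2011), "Submodular Approximation: Sampling-Based Algorithms and Lower Bounds," *SIAM Journal on Computing*, 40, 1715–1737.
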